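\documentclass[11pt]{article}
\usepackage[tbtags]{amsmath}
\usepackage{amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{mythm}{Theorem}[section]
\newtheorem{mylem}{Lemma}[section]
\newtheorem{myassum}{Assumption}
\theoremstyle{definition}
\newtheorem{Remark}{Remark}[section]
\newtheorem{Example}{Example}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\bH}{\mathbb{H}}
\newcommand{\bI}{\mathbb{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\e}{\epsilon}
\newcommand{\one}{\mathbf{1}}

\title{\bf A Short Proof of the Risk-Sensitive Global Maximum Principle of Lin and Shi, with Corrections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract:}\quad We give a direct proof of the global maximum principle of Lin and Shi for risk-sensitive control of fully coupled forward-backward stochastic systems. The control domain is arbitrary, and the diffusion may depend on the control and on all state variables. As in their theorem, the coupling satisfies a smallness condition and the first-order decoupling field has a bounded martingale integrand. The cost is expanded by means of one linear forward equation, one stability estimate and two duality identities, with no second-order variational equation. The original statement needs repair: we make the smoothness of the costs explicit, assume a second-moment bound on the exponential cost along spike variations, and correct two adjoint equations. Examples show that the printed statement fails, even when the costs of all controls are uniformly bounded.

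\vspace{2mm}
\noindent{\bf Keywords:}\quad risk-sensitive control, global maximum principle, forward-backward stochastic differential equation, spike variation, duality.

\vspace{2mm}
\noindent{\bf Mathematics Subject Classification:}\quad 93E20,\quad 60H10,\quad 49K45

\section{Introduction}

A controller who cares about the fluctuations of a cost, as well as its mean, may minimize the expectation of its exponential. This criterion goes back to Jacobson \cite{J73}, and an early maximum principle for it is due to Whittle \cite{W90}. When the control enters the diffusion and its domain is not convex, the second-order adjoint process of Peng \cite{P90} is needed. Lim and Zhou \cite{LZ05} adapted Peng's principle to the exponential criterion under a smoothness assumption on the value function. Djehiche et al.\ \cite{DTT15} removed that assumption with a transformation from El Karoui and Hamad\`ene \cite{EH03}.

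For a forward-backward stochastic differential equation (FBSDE), a spike variation changes the component $Z$ by a quantity of order one during the spike. Hu \cite{H17} identified this change for decoupled systems. Hu, Ji and Xue \cite{HJX18,HJXnote} did so for fully coupled systems with the cost $Y(0)$. Lin and Shi \cite[Theorem 3.1]{LS23} then stated a global maximum principle for fully coupled systems with the cost
\begin{equation}
J(u(\cdot))=\E\exp\Big\{\theta\Big[\int_0^Tl(t,X(t),Y(t),Z(t),u(t))\,dt+f(X(T),Y(0))\Big]\Big\}.
\end{equation}
That theorem is our subject. All references to \cite{LS23} are to the arXiv version of April 2023.

The argument in \cite{LS23} adjoins the running cost to the state, quotes a risk-neutral principle from a companion paper, and removes the extra adjoint components. The quoted principle extends \cite{HJX18}, where most of the work lies: one introduces first- and second-order variational FBSDEs, decouples both, and estimates three successive remainders. We know of no other proof. The principles for quadratic generators of Hu, Ji and Xu \cite{HJXu22} and of Hu, Li and Wen \cite{HLW26} also bear on risk-sensitive control, but concern decoupled systems.

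We express the difference of two costs exactly through a Hamiltonian before expanding anything. For forward equations this idea appears in Mou and Yong \cite{MY07}; Ma, Meng and Tang \cite{MMT26} recently gave a random-field version for jump diffusions with smoother coefficients. The adjoint system behind our identity is the one familiar from convex control domains, see Wu \cite{Wu98}. The decoupling fields and the first-order approximation of the state come from \cite{H17,HJX18}, the duality for quadratic terms from \cite{P90}, and the weighting of the adjoint processes from \cite{LZ05,DTT15,LS23}. Our contributions are the following.
\begin{itemize}
\item The only variational equation is a linear forward SDE. A single use of the basic stability estimate shows that it determines the perturbed state up to $O(\e)$. The duality identity cancels the terms linear in this error, so the error never has to be computed.
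\item No maximum principle or variational estimate is quoted. Beyond standard stochastic calculus, we use only the well-posedness of Lipschitz equations. The boundedness of the first-order decoupling field and the solvability of the algebraic equation for the change in $Z$ are derived from the hypotheses.
\item We repair the statement, which is false as printed. Our hypotheses on the state equation, including the smallness of the coupling and the boundedness of $q$, are among those of \cite{LS23}. We add that $f$ and $l$ have bounded continuous second derivatives and that the exponential cost is bounded in $L^2$ along spike variations. We also correct two adjoint equations. Remarks \ref{rem:hyp} and \ref{rem:eq} list the changes.
\end{itemize}

Section 2 sets up the problem, Section 3 states the theorem, and Section 4 proves it. Section 5 contains three counterexamples to the printed statement, and Section 6 concludes.

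{\bf Notations.} For $r\ge1$, $\bS^r$ and $\bH^r$ are the spaces of progressively measurable processes with finite norms $\|\sup_t|V(t)|\|_{L^r}$ and $\|(\int_0^T|V|^2dt)^{1/2}\|_{L^r}$, respectively. We write $\bI^r$ for the It\^o processes in $\bS^r$ whose diffusion coefficient lies in $\bH^r$. The Jacobian and Hessian of $\psi$ in the state variables are $D\psi$ and $D^2\psi$. For scalar $\psi$, $D\psi$ is a row and $\psi_x$ is a column. The constant $C$ may change from line to line and never depends on $\e$.

\section{Problem formulation}

Let $W$ be a one-dimensional Brownian motion on $(\Omega,\mathcal F,\mathbb P)$, with augmented natural filtration $\{\mathcal F_t\}_{0\le t\le T}$. Let $U$ be a nonempty subset of a Euclidean space. A control is admissible if it is progressively measurable, takes values in $U$, and satisfies $\sup_t\E|u(t)|^8<\infty$. The state $\Theta=(X,Y,Z)\in\R^d\times\R\times\R$ solves
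\begin{equation}\label{state}
\left\{\begin{aligned}
dX(t)&=b(t,\Theta(t),u(t))\,dt+\sigma(t,\Theta(t),u(t))\,dW(t),\\
-dY(t)&=g(t,\Theta(t),u(t))\,dt-Z(t)\,dW(t),\\
X(0)&=x_0,\qquad Y(T)=\phi(X(T)).
\end{aligned}\right.
\end{equation}
Fix $\theta\ne0$; for $\theta=0$ there is nothing to prove. An admissible control is optimal if it minimizes
\[
J(u(\cdot))=\E\big[e^{\theta L_T(u(\cdot))}\big],\qquad L_T(u(\cdot)):=\int_0^Tl(t,\Theta(t),u(t))\,dt+f(X(T),Y(0)).
\]

\begin{myassum}\label{A1}
All coefficients are measurable. For $\psi=b,\sigma,g,\phi,l,f$, the functions $\psi$, $D\psi$, $D^2\psi$ are continuous in $(x,y,z,u)$, and $D^2\psi$ is bounded. The functions $b,\sigma,g,\phi$ have bounded first derivatives and at most linear growth in $(x,y,z,u)$, while $l,f$ have at most quadratic growth. All bounds are uniform in $t$.
\end{myassum}

Taylor's formula with a step of length $1+|(x,y,z,u)|$ shows that $Dl$ and $Df$ grow at most linearly. Let $L_1$ be the largest of the supremum norms of $b_x,\sigma_x,g_x,g_y,g_z,\phi_x$, and $c_1$ the largest of those of $b_y,b_z,\sigma_y,\sigma_z$. Put
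\[
\|\Theta\|_{[\beta]}^\beta:=\E\Big[\sup_t\big(|X(t)|^\beta+|Y(t)|^\beta\big)+\Big(\int_0^T|Z|^2dt\Big)^{\beta/2}\Big].
\]
The following well-posedness result is \cite[Lemma A.1 and Theorem 2.2]{HJX18}; the lemma is numbered 5.1 on arXiv. Part (i) combines the usual SDE and BSDE estimates, and (ii) follows from it by contraction.

\begin{mylem}\label{lem:wp}
Consider \eqref{state} without control and with adapted random coefficients. Suppose that $b,\sigma,\phi$ are $L_1$-Lipschitz in $x$, that $g$ is $L_1$-Lipschitz in each of $x,y,z$, and that $b,\sigma$ are $c_1$-Lipschitz in each of $y,z$. Let $\beta\ge2$ and
\[
\mathcal D_\beta:=\E\Big[|x_0|^\beta+|\phi(0)|^\beta+\Big(\int_0^T(|b|+|g|)(t,0)\,dt\Big)^\beta+\Big(\int_0^T|\sigma(t,0)|^2dt\Big)^{\beta/2}\Big]<\infty.
\]
\begin{itemize}
\item[(i)] If $b,\sigma$ do not depend on $(y,z)$, there is a unique solution of finite norm, and $\|\Theta\|_{[\beta]}^\beta\le C_\beta\mathcal D_\beta$, where $C_\beta$ depends only on $\beta,T,L_1$.
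\item[(ii)] If $\Lambda_\beta:=C_\beta2^{\beta+1}(1+T^\beta)c_1^\beta<1$, the same holds for the coupled system, with a constant that also depends on $c_1$.
\end{itemize}
\end{mylem}

\begin{myassum}\label{A2}
$\Lambda_2<1$ and $\Lambda_8<1$.
\end{myassum}

Every admissible control then has a unique state with $\|\Theta\|_{[8]}<\infty$.

We use two further standard facts. First, let $r>1$. A linear BSDE with bounded coefficients has a unique solution in $\bI^r$ if its terminal value and the time integral of the norm of its free term lie in $L^r$ \cite[Theorem 4.2]{BDHPS03}. So does a linear SDE with bounded coefficients, a constant initial value and free terms in $\bH^r$. Second, a product of processes in $\bI^{r_i}$ lies in $\bI^r$ when $\sum_i1/r_i\le1/r\le1$, and the martingale part of a process in $\bI^1$ has mean zero. This follows from the H\"older and Burkholder--Davis--Gundy inequalities.

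\section{Main result}

Let $\bar u(\cdot)$ be optimal, with state $\bar\Theta=(\bar X,\bar Y,\bar Z)$. A coefficient or derivative written without arguments, or with the argument $t$ alone, is evaluated along $(\bar\Theta,\bar u)$. Adjoint processes are held fixed when we differentiate in $(x,y,z)$.

\subsection{Decoupling fields}

Given $\R^d$-valued processes $p,q$, set
\[
G:=g+p^\top b+q^\top\sigma,\qquad K_1:=\frac{\sigma_x^\top p+p\,\sigma_y^\top p+q}{1-p^\top\sigma_z},\qquad \Xi:=[I_d,\,p,\,K_1]^\top.
\]
We abbreviate derivatives in the directions $\Xi$ by $\psi':=D\psi\,\Xi$ and, for scalar $\psi$, by $\psi'':=\Xi^\top D^2\psi\,\Xi$. Put
\[
A:=b',\quad B:=\sigma',\quad \ell:=(l')^\top,\qquad \cL(P,Q):=PA+A^\top P+B^\top PB+QB+B^\top Q.
\]
The definition of $K_1$ then reads $K_1=q+B^\top p$. The first-order decoupling field solves
\begin{equation}\label{p}
-dp=(G')^\top dt-q\,dW,\qquad p(T)=\phi_x.
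\end{equation}

\begin{myassum}\label{A3}
Equation \eqref{p} has a solution $(p,q)$ with $q$ bounded.
\end{myassum}

The second-order field is the symmetric matrix process given by
\begin{equation}\label{P}
\left\{\begin{aligned}
-dP&=\big[\cL(P,Q)+G_yP+G_zK_2+G''\big]dt-Q\,dW,\qquad P(T)=\phi_{xx},\\
K_2&:=(1-p^\top\sigma_z)^{-1}\big[p^\top\sigma_yP+Q+B^\top P+PB+(p^\top\sigma)''\big].
\end{aligned}\right.
\end{equation}
For $u\in U$, the change $\Delta=\Delta(t,u)$ in $Z$ is determined by
\begin{equation}\label{Delta}
\Delta=p^\top\big[\sigma(t,\bar X,\bar Y,\bar Z+\Delta,u)-\sigma(t)\big].
\end{equation}

\subsection{Risk-sensitive global maximum principle}

Fix $u\in U$ and let $\e$ run through a sequence tending to $0$. Let $E_\e\subset[t_\e,t_\e+\e]\times\Omega$ be progressively measurable sets on which $|\bar\Theta|+|\bar u|$ is bounded, uniformly in $\e$. The controls $u^\e$, equal to $u$ on $E_\e$ and to $\bar u$ elsewhere, form a \emph{bounded spike variation}.

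\begin{myassum}\label{A4}
$\limsup_{\e\to0}\E\big[e^{2\theta L_T(u^\e)}\big]<\infty$ for every bounded spike variation.
\end{myassum}

Taking $E_\e=\emptyset$ gives $e^{\theta L_T(\bar u)}\in L^2$. Define the positive martingale $\zeta\in\bI^2$ and the processes $\kappa$ and $W^\theta$ by
\[
\zeta(t):=\frac{\E[e^{\theta L_T(\bar u)}\mid\mathcal F_t]}{J(\bar u)},\qquad d\zeta=\theta\kappa\zeta\,dW,\qquad dW^\theta:=dW-\theta\kappa\,dt.
\]
This is the $\kappa$ of \cite{LS23}: the process $\gamma(t)=\theta^{-1}\ln(J(\bar u)\zeta(t))-\int_0^tl\,ds$ solves $-d\gamma=(l+\frac\theta2\kappa^2)dt-\kappa\,dW$ with $\gamma(T)=f$. With the abbreviations
\[
\hat n:=n+\theta\kappa m,\qquad F:=l+m^\top b+\hat n^\top\sigma,\qquad j:=\frac{F_z+kG_z}{1-p^\top\sigma_z},
\]
the first-order adjoint equations, for $m,n\in\R^d$ and $k\in\R$, are
\begin{align}
-dm&=(F')^\top dt-n\,dW^\theta,& m(T)&=f_x,\label{m}\\
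dk&=\big[F_y+kG_y+j\,p^\top\sigma_y\big]dt+(j-\theta\kappa k)\,dW^\theta,& k(0)&=\E[\zeta(T)f_y].\label{k}
\end{align}
The second-order adjoint equation, for symmetric matrices $M,N$, is
\begin{equation}\label{M}
\left\{\begin{aligned}
-dM&=\big[\cL(M,N+\theta\kappa M)+\theta(n+B^\top m)(n+B^\top m)^\top\\
&\qquad+F_yP+F_zK_2+F''\big]dt-N\,dW^\theta,\\
M(T)&=f_{xx}.
\end{aligned}\right.
\end{equation}
Since $\kappa$ may be unbounded, solutions are specified through their products with $\zeta$, as in \cite[Remark 4.1]{LS23}. We require
\begin{equation}\label{class}
P\in\bI^2,\qquad \zeta m,\ \zeta k\in\bI^{8/5},\qquad \zeta(M+\theta mm^\top)\in\bI^{4/3}.
\end{equation}
Finally, put $\Pi:=M+\theta mm^\top+kP$ and $\psi^u:=\psi(t,\bar X,\bar Y,\bar Z+\Delta(t,u),u)$. Along the optimal state, the Hamiltonian of \cite{LS23} is
\[
\cH(t,u):=l^u+kg^u+(m+kp)^\top b^u+(\hat n+kq)^\top\sigma^u+\tfrac12(\sigma^u-\sigma)^\top\Pi\,(\sigma^u-\sigma).
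\]

\begin{mythm}\label{thm}
Let $\bar u(\cdot)$ be optimal and let Assumptions \ref{A1}--\ref{A4} hold. Then \eqref{P}--\eqref{M} have unique solutions subject to \eqref{class}, and for $dt\otimes d\mathbb P$-almost every $(t,\omega)$,
\begin{equation}\label{MP}
\theta\,\cH(t,u)\ge\theta\,\cH(t,\bar u(t))\qquad\text{for all }u\in U.
\end{equation}
\end{mythm}

\begin{Remark}[The hypotheses]\label{rem:hyp}
Two hypotheses are not listed in \cite{LS23}. First, $f$ and $l$ are differentiated twice there without a stated condition. We impose the condition on second derivatives that \cite{LS23} imposes on the other coefficients.

The second is Assumption \ref{A4}. By Example \ref{ex1}, it cannot be dropped, nor can $2\theta$ be replaced by $\theta$. It holds if $\theta l$ and $\theta f$ are bounded above. It also follows from the growth condition that the reduction in \cite{LS23} needs. Indeed, Lemma 3.1 there requires a terminal cost of quadratic growth, which for the enlarged state gives
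\[
e^{\theta L_T(u)}\le C\Big(1+|X(T)|^2+|Y(0)|^2+\Big|\int_0^Tl(t,\Theta,u)\,dt\Big|^2\Big).
\]
By Lemma \ref{lem:wp}, the right side is bounded in $L^2$ along spike variations.

On the other hand, we do not need the bound on $\sigma(t,0,0,z,u)-\sigma(t,0,0,z,u')$, the uniqueness for \eqref{p}, or the solvability of \eqref{Delta}, all of which are assumed in \cite{LS23}.
\end{Remark}

\begin{Remark}[The adjoint equations]\label{rem:eq}
Equations \eqref{p}--\eqref{m} are those of \cite{LS23}. Equations \eqref{k} and \eqref{M} differ from (3.16) and (3.17) there in the following ways.
\begin{itemize}
\item[(a)] The printed value $k(0)=f_y$ need not be $\mathcal F_0$-measurable. It is replaced by $\E[\zeta(T)f_y]$.
\item[(b)] The printed terms containing $kl_y$ and $kl_z$ are removed. They do not follow from \cite[(4.6)]{LS23}, where they are multiplied by a component of the enlarged $p$ that vanishes.
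\item[(c)] The printed factor $(1-p^\top\sigma_z)^{-1}g_z$ becomes $(1-p^\top\sigma_z)^{-1}G_z$; see Example \ref{ex2}.
\item[(d)] The term $\hat n^\top\sigma_yP+\hat n^\top\sigma_zK_2$, present in \cite[(4.16)]{LS23} but omitted from (3.17), is restored.
\item[(e)] The printed term $-\theta nn^\top$ becomes $+\theta nn^\top$; see Example \ref{ex3}.
\end{itemize}
\end{Remark}

\section{Proof of the main result}

We first solve the adjoint equations and put them in Hamiltonian form. We then approximate the perturbed state and expand the cost.

\subsection{The adjoint processes}

\begin{mylem}\label{lem:p}
The process $p$ is bounded, and $c_1|p|\le1/2$.
\end{mylem}

\begin{proof}
Let $R:=(4C_2/3)^{1/2}$. From $\Lambda_2<1$ we get $2Rc_1<1$ and $C_2c_1^2(1+T)^2\le1/4$. In particular, $\Xi$ and the drift of $p$ are bounded on the set $\{|p|\le2R\}$. We show that $|p|\le R$.

Suppose that $|p|\le2R$ on $[s,T)$. For a bounded $\mathcal F_s$-measurable $x(s)$, solve $dx=Ax\,dt+Bx\,dW$ on $[s,T]$. By \eqref{p}, the triple $(x,y,z):=\Xi x$ solves the linearization of \eqref{state}. Extend this system to $[0,s]$ by $x(t)=\E[x(s)\mid\mathcal F_t]$ and a zero generator. Apply Lemma \ref{lem:wp}(i), regarding $y,z$ in the forward equation as given. For $\mathcal N:=\E[\sup_{[s,T]}|y|^2+\int_s^T|z|^2dt]<\infty$, it gives
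\[
\mathcal N\le C_2\E|x(s)|^2+C_2c_1^2(1+T)\,\E\int_s^T(|y|+|z|)^2dt\le C_2\E|x(s)|^2+\tfrac14\mathcal N.
\]
Hence $\E|p(s)^\top x(s)|^2\le R^2\E|x(s)|^2$ for all such $x(s)$, which forces $|p(s)|\le R$. The case $s=T$ gives $|p(T)|\le R$.

Now take a smooth $\chi$ on $\R^d$ that equals $0$ on the ball of radius $R$ and $1$ outside the ball of radius $2R$. The process $\chi(p)$ has a bounded diffusion coefficient, and its drift is bounded by some $C_0>0$. Let $\tau=1/(2C_0)$. If $|p|\le R$ on $[t,T]$, taking conditional expectations gives $\chi(p(s))\le C_0(t-s)<1$ for $s\in[(t-\tau)^+,t]$. So $|p|\le2R$ on that interval, and the preceding paragraph improves this to $|p|\le R$. Finitely many such steps cover $[0,T]$.
\end{proof}

Thus $\Xi$, $A$, $B$ and $(1-p^\top\sigma_z)^{-1}$ are bounded. Equation \eqref{P} is linear with bounded data, so it has a unique solution, which lies in every $\bI^r$. The right side of \eqref{Delta} is a $\frac12$-contraction in $\Delta$. Hence $\Delta(t,u)$ exists, is unique, is progressively measurable and is continuous in $u$, and
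\begin{equation}\label{Deltabd}
|\Delta(t,u)|\le2|p|\,|\sigma(t,\bar\Theta,u)-\sigma(t)|.
\end{equation}

Set $a:=m+kp$ and $c:=\hat n+kq+jp$, and introduce the ordinary Hamiltonian
\[
H:=l+kg+a^\top b+c^\top\sigma=F+kG+j\,p^\top\sigma.
\]
The definition of $j$ says precisely that $H_z=j$.

\begin{mylem}\label{lem:adj}
Equations \eqref{m}--\eqref{M} have unique solutions in the class \eqref{class}. Moreover, $\zeta a\in\bI^{8/5}$, $\zeta\Pi\in\bI^{4/3}$, and for some $\Sigma\in\bH^{4/3}$,
\begin{align}
-d(\zeta m)&=\zeta(\ell+A^\top m+B^\top\hat n)\,dt-\zeta\hat n\,dW,\label{wm}\\
d(\zeta k)&=\zeta H_y\,dt+\zeta H_z\,dW,\label{wk}\\
-d(\zeta a)&=\zeta H_x\,dt-\zeta c\,dW,\label{wa}\\
-d(\zeta\Pi)&=\big[\cL(\zeta\Pi,\Sigma)+\zeta H''+\theta\zeta(\ell m^\top+m\ell^\top)\big]dt-\Sigma\,dW.\label{wPi}
\end{align}
\end{mylem}

\begin{proof}
For any It\^o process $V$, the product rule gives
\[
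dV=\alpha\,dt+v\,dW^\theta\quad\Longleftrightarrow\quad d(\zeta V)=\zeta\alpha\,dt+\zeta(v+\theta\kappa V)\,dW.
\]
So \eqref{m} and \eqref{k} are equivalent to \eqref{wm} and \eqref{wk}, which are linear in $(\zeta m,\zeta\hat n)$ and $\zeta k$ with bounded coefficients. Since $\zeta\in\bS^2$, $Df\in L^8$ and $Dl\in\bH^8$, the first has a unique solution in $\bI^{8/5}$. Then $\zeta DF\in\bH^{8/5}$, so the second has one too.

With $N_0:=nm^\top+mn^\top$, equation \eqref{m} gives
\[
\begin{aligned}
-d(mm^\top)=\big[&\cL(mm^\top,N_0+\theta\kappa mm^\top)+\ell m^\top+m\ell^\top\\
&-(n+B^\top m)(n+B^\top m)^\top\big]dt-N_0\,dW^\theta.
\end{aligned}
\]
Therefore \eqref{M} is equivalent to the following equation for $S:=\zeta(M+\theta mm^\top)$:
\begin{equation}\label{S}
-dS=\big[\cL(S,\Sigma_0)+\zeta(F_yP+F_zK_2+F'')+\theta\zeta(\ell m^\top+m\ell^\top)\big]dt-\Sigma_0\,dW,
\end{equation}
with $S(T)=\zeta(T)(f_{xx}+\theta f_xf_x^\top)$. Its data lie in $L^{4/3}$ by H\"older's inequality, so it has a unique solution in $\bI^{4/3}$. The integrability of $\zeta a$ and $\zeta\Pi$ follows.

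By \eqref{p}, \eqref{wm} and \eqref{wk}, the process $\zeta a$ has diffusion coefficient $\zeta c$ and drift $-\zeta[(F'+kG')^\top-H_yp-jq]$. This proves \eqref{wa}, because
\[
(F'+kG')^\top=(H')^\top-jB^\top p=H_x+H_yp+j(K_1-B^\top p)=H_x+H_yp+jq.
\]
Next, with $\Sigma_1:=\zeta(kQ+jP)$, equations \eqref{P} and \eqref{wk} give
\[
\begin{aligned}
-d(\zeta kP)=\big[&\cL(\zeta kP,\Sigma_1)+\zeta k(G_yP+G_zK_2+G'')\\
&-\zeta H_yP-\zeta j(Q+B^\top P+PB)\big]dt-\Sigma_1\,dW.
\end{aligned}
\]
Add this to \eqref{S}. We obtain \eqref{wPi}, since $F_y+kG_y-H_y=-j\,p^\top\sigma_y$ and
\[
(F_z+kG_z)K_2=j\big[p^\top\sigma_yP+Q+B^\top P+PB+(p^\top\sigma)''\big].\qedhere
\]
\end{proof}

\subsection{The perturbed state}

Fix a bounded spike variation $u^\e$, with state $\Theta^\e$, and let $\one_\e$ be the indicator of $E_\e$. Put
\[
\Theta^\circ:=(\bar X,\bar Y,\bar Z+\Delta(t,u)\one_\e),\qquad \delta\psi:=\psi(t,\Theta^\circ,u^\e)-\psi(t).
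\]
Then $p^\top\delta\sigma=\Delta\one_\e$. For $\psi=b,\sigma,g,l$, the choice of $E_\e$ and \eqref{Deltabd} give $|\delta\psi|+|\delta(D\psi)|\le C\one_\e$. Hence, for every $v\in\R^{d+2}$,
\begin{equation}\label{T}
\big|\psi(t,\Theta^\circ+v,u^\e)-\psi(t)-\delta\psi-D\psi(t)v\big|\le C\big(\one_\e|v|+|v|^2\big).
\end{equation}
Our only variational equation is
\[
dX_1=AX_1\,dt+(BX_1+\delta\sigma)\,dW,\qquad X_1(0)=0.
\]
Since $|\delta\sigma|\le C\one_\e$, we have $\|X_1\|_{\bS^r}=O(\sqrt\e)$ for every $r<\infty$.

The $L^2$ form of the next estimate is known, see \cite[Lemma 3.8]{HJXnote}. For bounded spikes the $L^8$ form comes directly from stability.

\begin{mylem}\label{lem:state}
The error $\rho:=\Theta^\e-\Theta^\circ-\Xi X_1$ satisfies $\|\rho\|_{[8]}=O(\e)$.
\end{mylem}

\begin{proof}
By \eqref{p},
\[
-d(p^\top X_1)=(g'X_1-q^\top\delta\sigma)\,dt-(K_1^\top X_1+\Delta\one_\e)\,dW.
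\]
Write $\hat\Theta:=\Theta^\circ+\Xi X_1$. Then $\|\rho\|_{[8]}<\infty$, and $\rho$ solves the FBSDE with initial value $0$ and coefficients
\begin{align*}
b^*(t,w)&=b(t,\hat\Theta+w,u^\e)-b(t)-AX_1,\\
\sigma^*(t,w)&=\sigma(t,\hat\Theta+w,u^\e)-\sigma(t)-BX_1-\delta\sigma,\\
g^*(t,w)&=g(t,\hat\Theta+w,u^\e)-g(t)-g'X_1+q^\top\delta\sigma,\\
\phi^*(x)&=\phi(\bar X(T)+X_1(T)+x)-\phi(\bar X(T))-\phi_x^\top X_1(T).
\end{align*}
These have the original Lipschitz constants. By \eqref{T} and Taylor's formula for $\phi$, their values at $0$ satisfy
\[
|b^*|+|g^*|\le C(\one_\e+|X_1|^2),\qquad|\sigma^*|\le C(\one_\e|X_1|+|X_1|^2),\qquad|\phi^*|\le C|X_1(T)|^2.
\]
Thus $\mathcal D_8=O(\e^8)$, and Lemma \ref{lem:wp}(ii) applies.
\end{proof}

\subsection{Expansion of the cost and maximum condition}

Write $\psi^\e:=\psi(t,\Theta^\e,u^\e)$ and
\[
\xi:=X^\e-\bar X,\qquad\eta:=Y^\e-\bar Y,\qquad v:=\Theta^\e-\Theta^\circ=\Xi X_1+\rho,\qquad\delta L:=L_T(u^\e)-L_T(\bar u).
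\]
By Lemma \ref{lem:state},
\begin{equation}\label{orders}
\|v\|_{\bH^8}=O(\sqrt\e),\qquad\|\xi(T)-X_1(T)\|_{L^8}+|\eta(0)|=O(\e).
\end{equation}

{\bf Step 1. The exponential.} Let $\tilde X_1(t):=\int_0^t\ell^\top X_1\,ds$ and $\lambda:=\tilde X_1(T)+f_x^\top X_1(T)$. Recall that $Dl\in\bH^8$ and $Df\in L^8$. Using \eqref{T} for $l$, Taylor's formula for $f$, and Lemma \ref{lem:state}, we get
\[
\|\tilde X_1\|_{\bS^6}+\|\lambda\|_{L^6}=O(\sqrt\e),\qquad\|\delta L-\lambda\|_{L^4}=O(\e).
\]
So $(\delta L)^2-\lambda^2$ is $O(\e^{3/2})$ in $L^2$, and so is $\min(|\delta L|^2,|\delta L|^3)\le8|\lambda|^3+4|\delta L-\lambda|^2$. Now
\[
|e^x-1-x-x^2/2|\le(1+e^x)\min(|x|^2,|x|^3),
\]
and $\zeta(T)(1+e^{\theta\delta L})$ is bounded in $L^2$ for small $\e$ by Assumption \ref{A4}. The Cauchy--Schwarz inequality yields
\begin{equation}\label{step1}
\frac{J(u^\e)}{J(\bar u)}-1=\E\big[\zeta(T)(e^{\theta\delta L}-1)\big]=\theta\,\E\Big[\zeta(T)\Big(\delta L+\frac\theta2\lambda^2\Big)\Big]+o(\e).
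\end{equation}

{\bf Step 2. First-order duality.} Let $\Phi(x,y):=f(x,y)+k(T)\phi(x)$ and $\Phi^\e:=\Phi(X^\e(T),Y^\e(0))$. Then $a(T)=\Phi_x$ and $k(0)=\E[\zeta(T)\Phi_y]$. Apply It\^o's formula to
\[
\zeta\Big(a^\top\xi-k\eta+\int_0^{\cdot}(l^\e-l)\,ds\Big)\in\bI^1.
\]
By \eqref{wk} and \eqref{wa}, and since $\eta(0)$ is deterministic, we obtain the exact identity
\begin{equation}\label{exact}
\begin{aligned}
\E[\zeta(T)\delta L]&=\E\big[\zeta(T)\big(\Phi^\e-\Phi-\Phi_x^\top\xi(T)-\Phi_y\eta(0)\big)\big]\\
&\quad+\E\int_0^T\zeta\big[H^\e-H-DH\,(\Theta^\e-\bar\Theta)\big]dt.
\end{aligned}
\end{equation}
Define the remainders $r_0$ and $r$ by
\begin{align*}
\Phi^\e-\Phi-\Phi_x^\top\xi(T)-\Phi_y\eta(0)&=\tfrac12X_1(T)^\top\Phi_{xx}X_1(T)+r_0,\\
H^\e-H-\delta H-DH\,v&=\tfrac12X_1^\top H''X_1+r.
\end{align*}
We claim that $\E|\zeta(T)r_0|+\E\int_0^T\zeta|r|\,dt=o(\e)$. By Vitali's theorem it suffices to show that $\zeta(T)r_0/\e$ and $\zeta r/\e$ tend to $0$ in measure and are uniformly integrable.

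\emph{Convergence in measure.} The set $E_\e$ has measure at most $\e$. Off this set, Taylor's formula gives
\[
|r|\le|v|^2\sup_{|w|\le|v|}\big|D^2H(t,\bar\Theta+w,\bar u)-D^2H(t)\big|+C|D^2H(t)|\,|\rho|\,(|X_1|+|\rho|).
\]
The supremum tends to $0$ in measure, because $v$ does and $D^2H$ is continuous in the state. Also, $|v|^2/\e$ is bounded in $L^1(dt\otimes d\mathbb P)$, and $|\rho|(|X_1|+|\rho|)/\e$ tends to $0$ in that space. Hence $\zeta r/\e\to0$ in measure. The same argument, with \eqref{orders}, applies to $r_0$.

\emph{Uniform integrability.} We have $|r_0|\le C(1+|k(T)|)(|\xi(T)|^2+|\eta(0)|^2+|X_1(T)|^2)$, so $\zeta(T)r_0/\e$ is bounded in $L^{8/7}$. For the Lipschitz functions $b,\sigma,g$, the left side of \eqref{T} is also at most $C|v|$, and $\min(|v|,|v|^2)\le C(|X_1|^2+|\rho|)$. With $h:=\zeta(1+|k|+|a|+|c|)\in\bH^{8/5}$, it follows that
\[
\zeta|r|\le ChV+C\zeta|\rho|^2,\qquad V:=\one_\e|X_1|+|X_1|^2+|\rho|.
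\]
Here $\E\int_0^T\zeta|\rho|^2dt=O(\e^2)$ and $\|V\|_{\bH^8}=O(\e)$. For any measurable $\Gamma\subset[0,T]\times\Omega$, H\"older's inequality gives
\[
\frac1\e\,\E\int_0^T\one_\Gamma hV\,dt\le C\Big\|\Big(\int_0^T\one_\Gamma h^2dt\Big)^{1/2}\Big\|_{L^{8/5}}.
\]
The right side does not depend on $\e$ and tends to $0$ with the measure of $\Gamma$. This proves the claim.

Since $H_z=j$ and $\Delta\one_\e=p^\top\delta\sigma$, we have $\delta H-DH\,(\Theta^\circ-\bar\Theta)=\delta F+k\,\delta G$. Thus \eqref{exact} becomes
\begin{equation}\label{step2}
\begin{aligned}
\E[\zeta(T)\delta L]&=\E\int_0^T\zeta(\delta F+k\,\delta G)\,dt\\
&\quad+\frac12\E\Big[\zeta(T)X_1(T)^\top\Phi_{xx}X_1(T)+\int_0^T\zeta X_1^\top H''X_1\,dt\Big]+o(\e).
\end{aligned}
\end{equation}

{\bf Step 3. Second-order duality.} Consider
\[
\Psi:=\zeta\big(X_1^\top\Pi X_1+2\theta\tilde X_1m^\top X_1+\theta\tilde X_1^2\big)\in\bI^1.
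\]
It satisfies $\Psi(0)=0$ and $\Psi(T)=\zeta(T)\big(X_1(T)^\top\Phi_{xx}X_1(T)+\theta\lambda^2\big)$. By \eqref{wm}, the drift of $\zeta m^\top X_1$ is $\zeta(\hat n^\top\delta\sigma-\ell^\top X_1)$. Together with \eqref{wPi}, this shows that the drift of $\Psi$ is
\[
-\zeta X_1^\top H''X_1+\zeta\,\delta\sigma^\top\Pi\,\delta\sigma+2\delta\sigma^\top\big[(\zeta\Pi B+\Sigma)X_1+\theta\zeta\hat n\tilde X_1\big].
\]
The expected integral of the last term is bounded in absolute value by
\[
C\sqrt\e\,\big\|\one_\e(\zeta|\Pi|+|\Sigma|+\zeta|\hat n|)\big\|_{\bH^{4/3}}\big(\|X_1\|_{\bS^4}+\|\tilde X_1\|_{\bS^4}\big).
\]
This is $o(\e)$, since the $\bH^{4/3}$ norm tends to $0$ by dominated convergence. Hence
\begin{equation}\label{step3}
\E\Big[\Psi(T)+\int_0^T\zeta X_1^\top H''X_1\,dt\Big]=\E\int_0^T\zeta\,\delta\sigma^\top\Pi\,\delta\sigma\,dt+o(\e).
\end{equation}

{\bf Step 4. The maximum condition.} By \eqref{Deltabd}, $\Delta(t,\bar u(t))=0$. So \eqref{step1}, \eqref{step2} and \eqref{step3} combine to give
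\begin{equation}\label{expansion}
\frac{J(u^\e)}{J(\bar u)}-1=\E\int_0^T\one_\e\,\theta\zeta\big[\cH(t,u)-\cH(t,\bar u(t))\big]dt+o(\e).
\end{equation}
Suppose that, for some fixed $u\in U$, the inequality in \eqref{MP} fails on a set of positive measure. Then for some $\nu>0$ the set
\[
\Gamma:=\big\{|\bar\Theta|+|\bar u|\le\nu,\quad\theta\zeta[\cH(t,u)-\cH(t,\bar u(t))]\le-1/\nu\big\}
\]
has measure $\mu>0$. For $\e=T,T/2,T/3,\dots$, divide $[0,T]$ into intervals of length $\e$. The part of $\Gamma$ over one of them has measure at least $\mu\e/T$; take it as $E_\e$. The right side of \eqref{expansion} is then at most $-\mu\e/(\nu T)+o(\e)$, which contradicts optimality.

The inequality therefore holds outside one null set for all $u$ in a countable dense subset of $U$. Since $\cH(t,\cdot)$ is continuous, Theorem \ref{thm} follows.\qed

\section{Three examples}

These examples concern the repairs and are not used in the proof. In each, $U=\{0,1\}$, $\theta=1$, and the hypotheses listed in \cite[Theorem 3.1]{LS23} hold, as do Assumptions \ref{A1}--\ref{A3}.

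\begin{Example}[A bounded cost functional is not enough]\label{ex1}
Let $d=2$, $T=2$, $x_0=0$, $g=\phi=0$, $c_0=\ln(12/11)$, and
\begin{gather*}
b=(u,0)^\top\one_{t\le1},\qquad\sigma=(x_1,1)^\top\one_{t>1},\qquad l=-c_0u\one_{t\le1},\\
f=\chi\Big(x_1\big/\sqrt{1+x_2^2}\Big)\Big[\frac{x_2^2}2-\ln\Big(1+\frac{x_2^2}2\Big)\Big].
\end{gather*}
Here $\chi:\R\to[0,1]$ is smooth, equals $0$ on $(-\infty,\frac12]$ and equals $1$ on $[1,\infty)$. Then $f\ge0$, $D^2f$ is bounded, $c_1=0$ and $p=q=0$.

Put $\alpha=\int_0^1u\,dt\in[0,1]$ and $w=W(2)-W(1)$. These are independent, and $X(2)=(\alpha e^{w-1/2},w)$. Since $e^f\le e^{w^2/2}/(1+w^2/2)$, every control has $J\le\sqrt\pi$. If $\alpha>0$, the factor $\chi$ equals $1$ for $w\ge4/\alpha$, so
\[
\E[e^f\mid\mathcal F_1]\ge1+\frac1{\sqrt{2\pi}}\int_{4/\alpha}^\infty\Big[\frac1{1+s^2/2}-e^{-s^2/2}\Big]ds\ge1+\frac\alpha{11}\ge e^{c_0\alpha}.
\]
We used that the integrand exceeds $s^{-2}$ for $s\ge4$. Thus $J\ge1$, and $\bar u=0$ is optimal. Since $f$ vanishes near $\{x_1=0\}$, the process $\kappa$ and all adjoint processes vanish, for the printed and the corrected equations alike. So $\cH(t,u)=-c_0u$ for $t\le1$, and \eqref{MP} fails.
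\end{Example}

\begin{Example}[The factor $G_z$]\label{ex2}
Let $d=2$, $x_0=(0,1)^\top$, let $s>0$ be small, and put $s'=s/(1-s)$. Take
\[
b=(sz,0)^\top,\quad\sigma=(sz,s'x_2)^\top,\quad g=u,\quad\phi=x_1,\quad f=y,\quad l=-x_2u.
\]
It\^o's formula for $X^{(2)}(Y-X^{(1)})$ gives $Y(0)=\E\int_0^TX^{(2)}u\,dt$. Hence $L_T\le T$ and $\E L_T=0$ for every control. So Assumption \ref{A4} holds, and $\bar u=0$ is optimal by Jensen's inequality.

Here $p=(1,0)^\top$, the processes $q,\Delta,\kappa,m,n,P,M$ vanish, and $\cH(t,1)-\cH(t,0)=k-X^{(2)}$. Equation \eqref{k} gives $k=X^{(2)}$. The printed equation gives $dk=sk\,dW$ with $k(0)=1$, and then \eqref{MP} fails where $W(t)$ is large.
\end{Example}

\begin{Example}[The sign of $\theta nn^\top$]\label{ex3}
Let $d=1$, $T<1/2$, $x_0=0$, $b=g=\phi=0$, $\sigma=u$, $f=x^2/2$ and $l=-u^2(1+x^2)/2$. Then $e^{L_T}$ is the terminal value of the stochastic exponential of $\int uX\,dW$. That process is dominated by $e^{X^2/2}$, which is bounded in $\bS^2$ uniformly over controls because $\langle X\rangle_T\le T<1/2$. So Assumption \ref{A4} holds, $J\equiv1$, and every control is optimal.

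For $\bar u=1$ we find $\kappa=m=W$, $n=1$, $k=0$ and $\cH(t,0)-\cH(t,1)=(M-1)/2$. Equation \eqref{M} gives $M=1$. The printed sign gives $M=1-2(T-t)$, and then \eqref{MP} fails for all $t<T$.
\end{Example}

\section{Concluding remarks}

Under Assumptions \ref{A1}--\ref{A4}, the corrected principle follows from the exact identity \eqref{exact} and an approximation of the state whose error is only $O(\e)$. The expansion \eqref{expansion} does not use optimality, so it holds at any admissible control that satisfies these assumptions. The smallness of the coupling enters only through Lemmas \ref{lem:wp} and \ref{lem:p}.

We have not removed the boundedness of $q$. Nor have we determined the weakest moment condition that can replace Assumption \ref{A4}; Example \ref{ex1} shows that a first moment does not suffice.

\end{document}
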